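# Minimax rates for the autoregressive parameter near nonprimitive unstable INAR(2) models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the autoregressive parameter of a stable or unstable zero start INAR(2) process lying within distance $s=s_n\to0$ of one of the nonprimitive unstable models $(1,0)$ and $(0,1)$. The innovation law is unknown, with known mean, bounded fourth moment and mass at zero bounded from below. For $s\ge1/n$ the rate is
$$\min\Big\{\frac{s^{3/2}}{\log^3(\mathrm e ns)},\ \sqrt{\frac sn}\Big\}.$$
In particular, on neighbourhoods of the size of the conditional least squares error, the least squares normalizations $\sqrt n$ and $n$ can be improved to $n^{3/4}\log^3n$ and $n^{3/2}$, respectively, and no further.

## 1 Introduction and main results

Integer-valued autoregressive (INAR) models describe counts which evolve by survival, reproduction and immigration. The first order model goes back to McKenzie [14] and Al-Osh and Alzaid [1]. We use the higher order version of Du and Li [10], who proved asymptotic normality of the conditional least squares (CLS) estimator in the stable case. Efficient estimators for stable models with unknown innovation law were given by Drost et al. [8]. Near the unit root of the INAR(1) model the CLS estimator has rate $n^{3/2}$, see Ispány et al. [11]. Drost et al. [9] showed that the right localizing rate there is $n^2$, with a Poisson limit experiment.

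For the INAR(2) model with known innovation mean, Barczy et al. [3] found the limit laws of the CLS estimator at the two nonprimitive unstable parameter values. At $(1,0)$, under a fourth moment condition, the normalization is $\sqrt n$ and the limit is normal. At $(0,1)$ the normalization is $n$ and the limit is of Dickey–Fuller type. In [4] they also treated an unknown mean and the primitive case. More recently, Lu and Ispány [13] studied weighted least squares in the primitive unstable case, where the autoregressive estimators keep the CLS rates. Anne et al. [2] developed a near unit root theory for first order affine processes.

To our knowledge, the best possible accuracy near $(1,0)$ and $(0,1)$ has not been determined. In this paper we find it up to constants, for all shrinking neighbourhoods within the stable and unstable models and for the class of innovation laws in (1.2) below.

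We begin with the model.

**1.1 Definition.** Let $(\varepsilon_k)_{k\ge1}$ be i.i.d. with law $g=(g_j)_{j\ge0}$ on $\mathbb Z_+$, and let $(\alpha,\beta)\in[0,1]^2$. The zero start INAR(2) process is given by $X_{-1}=X_0=0$ and
$$X_k=\sum_{j=1}^{X_{k-1}}\xi_{k,j}+\sum_{j=1}^{X_{k-2}}\eta_{k,j}+\varepsilon_k,\qquad k\ge1,$$
where the $\xi_{k,j}$ and $\eta_{k,j}$ are Bernoulli variables with means $\alpha$ and $\beta$, independent of each other and of the innovations.

The process is stable if $\alpha+\beta<1$, unstable if $\alpha+\beta=1$, and nonprimitive if $\alpha\beta=0$. To treat both nonprimitive unstable models together, fix $d\in\{1,2\}$ and use the coordinates $\theta=(a,b)$ given by
$$(\alpha,\beta)=(1-a,b)\ \text{ if } d=1,\qquad (\alpha,\beta)=(b,1-a)\ \text{ if } d=2 .$$
Let $|\cdot|$ denote the maximum norm on $\mathbb R^2$. The stable and unstable models within distance $s$ of $(1,0)$, respectively $(0,1)$, form the set
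$$\Theta(s):=\{(a,b):0\le b\le a\le s\}.\tag{1.1}$$
As in [3], the innovation mean $\mu>0$ is known but the innovation law is not. It ranges over
$$\mathcal G:=\Big\{g:\ \sum_j jg_j=\mu,\quad \sum_j j^4g_j\le L,\quad g_0\ge 1/L\Big\}.\tag{1.2}$$
The last condition holds automatically if $\mu\le1-1/L$.

Let $\mathcal G_0\subset\mathcal G$. We call $r_n$ the *minimax rate* on $\Theta(s_n)\times\mathcal G_0$ if the following two statements hold. Estimators $\tilde\theta_n$ are based on $X_1,\dots,X_n$, and the suprema run over $\Theta(s_n)\times\mathcal G_0$.

* Lower bound: for some $c>0$, $\ \liminf_n\inf_{\tilde\theta_n}\sup \mathrm P_{\theta,g}(|\tilde\theta_n-\theta|\ge cr_n)\ge1/3$.
* Upper bound: for some estimators, $\ \lim_{C\to\infty}\limsup_n\sup \mathrm P_{\theta,g}(|\tilde\theta_n-\theta|>Cr_n)=0$.

**1.1 Theorem.** *Let $d\in\{1,2\}$ and $\mu>0$, and let $L\ge L_0(\mu)$ be sufficiently large. For every positive sequence $s_n\to0$, the minimax rate on $\Theta(s_n)\times\mathcal G$ is $\rho_n(s_n)$, where*
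$$\rho_n(s):=\begin{cases}\min\{s,\ n^{-3/2}\},& s<1/n,\\[2mm] \min\Big\{\dfrac{s^{3/2}}{\log^3(\mathrm e ns)},\ \sqrt{\dfrac sn}\Big\},& s\ge1/n.\end{cases}$$
*A single sequence of estimators, depending only on $d$, $\mu$ and $L$, attains this rate for all sequences with $n^{-3/2}\le s_n\to0$.*

The lower bound is proved in Section 4 and the upper bound in Section 5. Taking for $s_n$ the order of the CLS error found in [3], we obtain the following.

**1.1 Corollary.** *Under the conditions of Theorem 1.1, the minimax rate is $n^{-3/4}(\log n)^{-3}$ on the neighbourhood $\Theta(n^{-1/2})$ of $(1,0)$, and $n^{-3/2}$ on the neighbourhood $\Theta(n^{-1})$ of $(0,1)$.*

The next result shows that the unusual form of $\rho_n$ is caused by the unknown innovation variance.

**1.2 Theorem.** *Let $d\in\{1,2\}$, and let $\mathcal G_0\subset\mathcal G$ be a nonempty set of laws with a common variance, for instance a single law. If $1/n\le s_n\to0$, then the minimax rate on $\Theta(s_n)\times\mathcal G_0$ is $s_n/\sqrt n$.*

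**1.1 Remark.** The rates do not depend on $d$, although the CLS estimator behaves differently at the two points. Since $\rho_n(s_n)=o(n^{-1/2})$, the limit theorem of [3] shows that the CLS estimator is not rate optimal on any shrinking neighbourhood of $(1,0)$. The two terms in the second line of $\rho_n$ cross when $s$ is of order $n^{-1/2}\log^3n$. □

**1.2 Remark.** The logarithm can be explained informally as follows. Let $a=s$ and $a-b=\mu s/\lambda$. In equilibrium there are about $\lambda$ deaths and $\lambda$ births per step, and their variance is confounded with that of the innovations. The first $1/s$ observations give the innovation variance with error $\sqrt s$, and hence give $a$ with error $s^{3/2}/\lambda$.

For small $\lambda$ one can do better, since deaths produce negative increments and innovations do not. This information decays like $\exp(-c\lambda^{1/3})$, so the hardest models have $\lambda$ of order $\log^3(ns)$. The INAR(1) model has no such regime, since there the mean number of deaths per step never exceeds $\mu$. □

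**1.3 Remark.** The lower bounds remain valid for larger parameter sets, for example if explosive models are included. The upper bounds are proved only under (1.1) and (1.2). We do not study the computation of the estimators. □

Several of our tools come from elsewhere. Regression of squared residuals was used for branching processes by Winnicki [17]. Estimation of an unknown noise level in deconvolution was studied by Butucea and Matias [6]. The complex analytic argument behind the exponent $1/3$ comes from Borwein and Erdélyi [5], and from its applications to trace reconstruction (Nazarov and Peres [15], De et al. [7]) and population recovery (Polyanskiy et al. [16]). We prove the versions that we need.

Section 2 defines the estimators, and Section 3 collects moment estimates. Sections 4 and 5 contain the proofs of the lower and upper bounds.

## 2 Minimum contrast estimators

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\mu$ and $L$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Summable sequences on $\mathbb Z$ are identified with their generating functions, so $g(z)=\sum_jg_jz^j$, and products are convolutions. Put
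$$\nabla_-:=z^{-1}-1,\qquad\nabla_+:=z-1,\qquad\Delta:=\nabla_-+\nabla_+=-\nabla_-\nabla_+ .$$
The variance of $g$ is $\sigma_g^2$. The norm $\|\cdot\|_p$ is that of $L^p(\mathrm P)$, and $\|\cdot\|_{\mathbb T}$ is the $L^2$ norm for the uniform probability measure on the unit circle.

Let $\mathcal F_k:=\sigma(X_1,\dots,X_k)$, $u:=a-b=1-\alpha-\beta$, and
$$U_k:=X_{k-d},\quad V_k:=X_{k-3+d},\quad W_k:=\frac{U_k+V_k}2,\quad Y_k:=U_k-V_k,\quad Z_k:=X_k-U_k .$$
Given $\mathcal F_{k-1}$, we have $Z_k=\varepsilon_k-D_k+B_k$ with independent terms, where $D_k\sim\mathrm{Bin}(U_k,a)$ and $B_k\sim\mathrm{Bin}(V_k,b)$. Define
$$\begin{aligned}
M_k(\theta)&:=Z_k-\mu+uW_k+\tfrac12(a+b)Y_k=Z_k-\mu+aU_k-bV_k,\\
R_k(\theta)&:=M_k(\theta)^2-a(1-a)U_k-b(1-b)V_k,\\
\varphi_k(\theta)&:=(1+a\nabla_-)^{U_k}(1+b\nabla_+)^{V_k}.
\end{aligned}\tag{2.1}$$
We omit the argument when $\theta$ is the true parameter. Then $M_k$, $R_k-\sigma_g^2$ and $z^{Z_k}-g\varphi_k$ (for $|z|=1$) are martingale differences, and
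$$\mathrm E\big((R_k-\sigma_g^2)^2\mid\mathcal F_{k-1}\big)\le \mathrm E(M_k^4\mid\mathcal F_{k-1})\lesssim(1+aW_k)^2 .\tag{2.2}$$

Let $1/n\le s\le1$ and $\ell:=\lceil\kappa/s\rceil$, where $\kappa\in(0,1)$ is a small constant depending on $\mu$ and $L$, fixed in Section 5. For a sequence $(A_k)$, let $[A]$ be its average over the early block $1\le k\le\ell$, and $\langle A\rangle$ its average over the late block $n/2<k\le n$. Put
$$\hat\lambda:=1+s\langle W\rangle,\qquad S^2:=\langle(W-\langle W\rangle)^2\rangle,\qquad \operatorname{sl}(A):=\frac{\langle(W-\langle W\rangle)A\rangle}{S^2},$$
with $\operatorname{sl}(A):=0$ if $S=0$. Thus $\operatorname{sl}(A)$ is the least squares slope of $A$ on $W$. The contrast is
$$\begin{aligned}
\mathcal C(\theta,g):={}&\sqrt{n/\hat\lambda}\,\big|\langle M(\theta)\rangle\big|+\frac{\sqrt n}{\hat\lambda}\big|\langle R(\theta)\rangle-\sigma_g^2\big|+\frac1{\sqrt s}\big|[R(\theta)]-\sigma_g^2\big|\\
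&+\sqrt n\,\big\|\langle z^{Z}-g\varphi(\theta)\rangle\big\|_{\mathbb T}+\frac1{\sqrt s}\big\|[z^{Z}-g\varphi(\theta)]\big\|_{\mathbb T}\\
&+\sqrt{n/s}\,\big|\operatorname{sl}(R(\theta))\big|\,\mathbf 1_{\{\langle W\rangle\le\sqrt n\}}.
\end{aligned}\tag{2.3}$$
Choose a point of $\Theta(s)\times\mathcal G_0$ at which $\mathcal C$ is within $1$ of its infimum, and let $\hat\theta_{n,s}$ be its first component. The sample space is countable, so any such choice is measurable.

**2.1 Proposition.** *Let $\mathcal G_0\subset\mathcal G$ be nonempty and $1/n\le s_n\to0$. Along every sequence of true parameters $(\theta,g)\in\Theta(s_n)\times\mathcal G_0$,*
$$|\hat\theta_{n,s_n}-\theta|=O_{\mathrm P}(\rho_n(s_n)).$$
*If the laws in $\mathcal G_0$ have a common variance, then $|\hat\theta_{n,s_n}-\theta|=O_{\mathrm P}(s_n/\sqrt n)$.*

Since the sequence of true parameters is arbitrary, these bounds are uniform. The proof is in Section 5.

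## 3 Estimates for moments

In this section $0\le b\le a\le1/4$ and $g\in\mathcal G$. Put $\tau_k:=\min\{k,1/u\}$ for $k\ge1$ and $\tau_k:=0$ for $k\le0$. If $u>0$, put $\bar x:=\mu/u$.

Write the roots of $z^2-\alpha z-\beta$ as $r_1$ and $-r_2$, where $r_1\ge r_2\ge0$. From $(1-r_1)(1+r_2)=u$ and $r_2=r_1-\alpha$ we get, for both values of $d$,
$$u/2\le1-r_1\le u,\qquad 1-r_2\ge a/2 .\tag{3.1}$$

**3.1 Lemma.** *For $k\ge1$,*
$$\mathrm EX_k\asymp\tau_k,\qquad\|M_k\|_4^2\lesssim1+a\tau_k,\qquad\|X_k-\mathrm EX_k\|_4^2\lesssim\tau_k(1+a\tau_k),\tag{3.2}$$
$$\|W_k\|_4\lesssim\tau_k,\qquad\|Y_k\|_4^2\lesssim\tau_k,\qquad(1-r_2)\|Y_k\|_4^2\lesssim1+a\tau_k .\tag{3.3}$$
*If $u>0$, then for $k\ge-1$,*
$$\|X_k-\bar x\|_4\lesssim\bar x\big(\sqrt a+\mathrm e^{-uk/2}\big).\tag{3.4}$$

**Proof.** Solving the recursion $X_k=\alpha X_{k-1}+\beta X_{k-2}+\mu+M_k$ gives
$$X_k=\sum_{j=0}^{k-1}c_j(\mu+M_{k-j}),\qquad c_j:=\frac{r_1^{j+1}-(-r_2)^{j+1}}{r_1+r_2}\ge0 .$$
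Since $c_j+r_2c_{j-1}=r_1^j$, we have
$$c_j\le r_1^j\le c_j+c_{j-1}.\tag{3.5}$$
Hence $\mathrm EX_k\asymp\sum_{j<k}r_1^j\asymp\tau_k$. It follows that $\mathrm EM_k^2\lesssim1+a\tau_k$, and then $\|X_k\|_2\lesssim\tau_k$ by orthogonality. Now (2.2) gives the bound on $\|M_k\|_4$.

By the Burkholder and Minkowski inequalities, $\|\sum_jw_jM_j\|_4^2\lesssim\sum_jw_j^2\|M_j\|_4^2$ for constants $w_j$. This proves the rest of (3.2) and the bound on $W_k$.

Next, $|c_j-c_{j-1}|\lesssim ur_1^j+r_2^j$ and $\mathrm E(X_k-X_{k-1})=\mu c_{k-1}\le\mu$. The same inequality therefore gives
$$\|X_k-X_{k-1}\|_4^2\lesssim\min\{k,(1-r_2)^{-1}\}\,(1+a\tau_k).$$
By (3.1), the minimum is at most $2\min\{k,1/a\}\le2\tau_k$. This yields (3.3).

Finally, $\sum_{j\ge0}c_j=1/u$, so $0\le\bar x-\mathrm EX_k\lesssim\bar x\,\mathrm e^{-uk/2}$. Together with $\tau_k(1+a\tau_k)\le2a/u^2$, this proves (3.4). □

We also need to control small values of $X_k$.

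**3.2 Lemma.** *Let $I_k:=(1+a\tau_k)/(1+aX_k)$. There are $a_0,C_0>0$, depending only on $\mu$ and $L$, such that for $0<a\le a_0$ and all $k\ge-1$,*
$$\mathrm EI_k^4\lesssim1,\qquad \mathrm E\big(I_k^2\mathbf 1_{\{I_k>C_0\}}\big)\lesssim a .$$

**Proof.** We may assume $k\ge1$. By the branching property, $X_k$ is distributed as a sum of independent variables $X^{(i)}$, $0\le i<k$. Here $X^{(i)}$ counts the descendants, $i$ steps later, of one innovation, and has mean $\mu c_i$.

Let $A$ be a power of two with $1/a\le A\le\tau_k/2$, and put $\Xi_A:=\sum_{A\le i<2A}X^{(i)}$. By (3.1) and (3.5), $\mathrm E\,\Xi_A\ge2cA$ for a constant $c\in(0,1]$. Moreover $\operatorname{Var}\Xi_A\le\operatorname{Var}X_{2A}\lesssim aA^2$. Chebyshev's inequality gives $\mathrm P(\Xi_A<cA)\le Ca$.

Given an integer $j\ge0$, let $A$ be the integer power of two in $(2^{-j-2}\tau_k,\,2^{-j-1}\tau_k]$. If $A<1/a$, then $I_k\le1+a\tau_k\le5\cdot2^j$. Otherwise, independence of $\Xi_A,\Xi_{2A},\dots,\Xi_{2^jA}$ gives $\mathrm P(X_k<cA)\le(Ca)^{j+1}$, while $X_k\ge cA$ implies $I_k\le2^{j+2}/c$. With $C_0:=5/c$ we obtain in both cases
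$$\mathrm P(I_k>C_02^j)\le(Ca)^{j+1}.$$
Both assertions follow by summing over $j$, provided $32Ca\le1$. □

## 4 Proofs for the lower bounds

Let $\mathrm P$ and $\mathrm P'$ be the laws of the sample under $(\theta,g)$ and $(\theta',g')$. Let $f_k$ and $f_k'$ be the corresponding conditional laws of $Z_k$ given the past, and put
$$H_k^2:=\sum_j\Big(\sqrt{f_k(j)}-\sqrt{f_k'(j)}\Big)^2\le2.$$
The following is a standard Hellinger process bound (compare [12, Chapter V]), combined with the two-point method.

**4.1 Lemma.** *If $\sum_{k\le n}\mathrm E_{\mathrm P}H_k^2\le10^{-4}$, then every estimator has error at least $|\theta-\theta'|/2$ with probability at least $1/3$ under $\mathrm P$ or under $\mathrm P'$.*

**Proof.** Let $\mathrm P''$ use $f_k'$ at step $k$ if $H_1^2+\dots+H_k^2\le0.01$, and $f_k$ otherwise. Along every path, the squared Hellinger distances between the transition laws of $\mathrm P$ and $\mathrm P''$ sum to at most $0.01$. By backward induction, the Hellinger affinity of $\mathrm P$ and $\mathrm P''$ is at least $1-0.005$. Their total variation distance is thus at most $0.1$.

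The laws $\mathrm P'$ and $\mathrm P''$ agree outside the event $\{\sum_kH_k^2>0.01\}$, whose $\mathrm P''$-probability is at most $0.01+0.1$. So $\mathrm P$ and $\mathrm P'$ are at total variation distance at most $0.21$, which implies the claim. □

For a probability law $f$ on $\mathbb Z$ and a signed measure $\nu\ll f$, put $\|\nu\|_f^2:=\sum_j\nu_j^2/f_j$. Then $H_k^2\le\|f_k'-f_k\|_{f_k}^2$. The density of a convolution $\nu\tilde\nu$ with respect to $f\tilde f$ is the conditional expectation, given the sum, of the product of the two densities. Therefore
$$\|\nu\tilde\nu\|_{f\tilde f}\le\|\nu\|_f\,\|\tilde\nu\|_{\tilde f},\tag{4.1}$$
and the same holds for the $L^4$ norms of the densities. We write $|\nu|_1:=\sum_j|\nu_j|$.

The next lemma constructs a sequence on $\mathbb Z_+$ with a unit atom at zero which is almost annihilated by binomial smoothing. Put $b_0:=1/(\mu C_0)$, with $C_0$ from Lemma 3.2.

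**4.2 Lemma.** *There is $b_1>0$, depending only on $b_0$, with the following property. For every $\lambda\ge8$ there is a real sequence $q=(q_j)_{j\ge0}$ with $q_0=1$ and $|q_j|\lesssim(1+j)^{-6}$ such that*
$$|q\,(1+b\nabla_+)^v|_1\lesssim\exp(-b_1\lambda^{1/3})$$
*whenever $0<b\le1/4$, $v\in\mathbb N$ and $b_0\lambda/8\le vb\le b_0\lambda$.*

**Proof.** Let $w:=\lambda^{-1/3}$, $r:=1-w$, and
$$q(z):=(1-z)^{12}\exp\Big(1-\frac{1+rz}{1-rz}\Big).$$
This function is analytic in a neighbourhood of the closed unit disc, and $q(0)=1$. For $z=\mathrm e^{\mathrm i\omega}$ with $|\omega|\le\pi$,
$$\operatorname{Re}\frac{1+rz}{1-rz}=\frac{1-r^2}{|1-rz|^2}\ge\frac{w}{w^2+\omega^2}.\tag{4.2}$$
So the exponential factor is bounded by $\mathrm e$ on the circle, and its $i$-th derivative is $O(|1-rz|^{-2i})$ for $i\le6$. Since $|1-z|\le2|1-rz|$, Leibniz's rule shows that $q$ and $q^{(6)}$ are bounded on the circle, uniformly in $\lambda$. Cauchy's formula gives $|q_j|\lesssim(1+j)^{-6}$.

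Let $\nu:=q(1+b\nabla_+)^v$. We have $|1+b\nabla_+|^2=1-2b(1-b)(1-\cos\omega)$, so $|1+b\nabla_+|^v\le\exp(-c\lambda\omega^2)$ for some $c>0$. Use this bound for $|\omega|\ge w$, and (4.2) for $|\omega|\le w$. After decreasing $c$, we get $|\nu(z)|\lesssim\exp(-c\lambda^{1/3})$ on the circle, and the same bound for each coefficient $\nu_j$.

Also $\sum_jj|\nu_j|\lesssim\lambda$. Hence $|\nu|_1\lesssim J\exp(-c\lambda^{1/3})+\lambda/J$ for every $J\ge1$. Take $J=\exp(c\lambda^{1/3}/2)$ and $b_1=c/4$. □

**Proof of the lower bound in Theorem 1.1.** Fix a law $g$ with mean $\mu$ and $g_j\asymp(1+j)^{-6}$. Such a law is obtained by mixing a finitely supported law with a small multiple of the law proportional to $(1+j)^{-6}$. Choose $L_0(\mu)$ so that every law $g'$ with mean $\mu$ and $g/2\le g'\le2g$ belongs to $\mathcal G$.

Write $s=s_n$ and assume $s\le\min\{a_0,1/4\}$. Below, $c_*\in(0,1/4]$ is a small constant, and the implicit constants do not depend on it.

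*The case $s<1/n$.* Take $\theta=(s,0)$, $\theta'=(s,\delta)$ and $g'=g$, where $\delta:=c_*\rho_n(s)$. Let $B\sim\mathrm{Bin}(V_k,\delta)$. Since $g_{j-i}/g_j\lesssim(1+i)^6$, the density of the law of $\varepsilon_k+B$ with respect to $g$ differs from $1$ by $O(\mathrm E[(1+B)^6\mathbf 1_{\{B\ge1\}}])$. This is $O(\delta V_k)$ if $\delta V_k\le1$. By (4.1) and $H_k^2\le2$, we always have $H_k^2\lesssim\delta^2V_k^2$. Thus $\sum_k\mathrm EH_k^2\lesssim\delta^2n^3\le c_*^2$, and Lemma 4.1 applies.

From now on let $N:=ns\ge1$.

*Step 1: the two models.* Put $\lambda:=C_1\log^3(\mathrm eN)$, where the constant $C_1\ge\max\{8,2\mu,4/b_0\}$ is so large that
$$\exp\big(-\tfrac23b_1\lambda^{1/3}\big)\le1/N .\tag{4.3}$$
Let $a:=s$ and $b:=s(1-\mu/\lambda)\ge s/2$, so that $\bar x=\lambda/s$. Put
$$\eta:=c_*\min\Big\{\frac{\sqrt s}\lambda,\frac1{\sqrt N}\Big\},\qquad\delta:=\eta s,\qquad t:=\delta\bar x(1-a-b).$$
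Then $\delta\asymp c_*\rho_n(s)$ and $\eta\lambda/2\le t\le\eta\lambda\le c_*\sqrt s$. With $q$ from Lemma 4.2, define
$$\theta':=(a-\delta,\,b-\delta)\in\Theta(s),\qquad h:=\Delta(g-g_0q),\qquad g':=g+th .$$
The sequence $g-g_0q$ vanishes at $0$, so $h$ is supported on $\mathbb Z_+$. Being a second difference, $h$ has zero mass and zero mean. Also $|h_j|\lesssim g_j$. For small $c_*$, therefore, $g'$ is a probability law with mean $\mu$ and $g/2\le g'\le2g$.

*Step 2: one transition.* We drop the index $k$, and put
$$m:=s\min\{U,V\},\qquad\Gamma:=1+m,\qquad y:=\delta^2\Big(\frac U{a(1-a)}+\frac V{b(1-b)}\Big)\asymp\frac{\delta^2W}s .$$
We claim that
$$H^2\lesssim y^2+\delta^2+\frac{\delta^2Y^2}\Gamma+\frac{\delta^2(V-\bar x)^2+t^2s+t^2\mathbf 1_{\{\Gamma<b_0\lambda\}}}{\Gamma^2}+\frac{t^2}N .\tag{4.4}$$
Since $H^2\le2$, we may assume $y\le1$. Let $K:=\varphi(\theta)$ and $K':=\varphi(\theta')$, so that $f=gK$ and $f'=g'K'$.

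The likelihood ratio of the $U+V$ underlying Bernoulli variables has the form $\prod_i(1+\psi_i)$. Here the $\psi_i$ are independent and centred, and $\sum_i\mathrm E\psi_i^2=y$. Separate the linear part $\sum_i\psi_i$, and take conditional expectations given $B-D$. This gives $K'=K+K_1+K_2$, where $K_1=-\delta(\partial_a+\partial_b)K$ and
$$\|K'-K\|_K^2\le\mathrm e^y-1\le2y,\qquad\|K_2\|_K^2\le\mathrm e^y-1-y\le y^2 .\tag{4.5}$$

Suppose first that $m<1$. From $f'-f=g'(K'-K)+thK$ and (4.1) we get $H^2\lesssim y+t^2$. As $2W\le2/s+|Y|$, we have $y\lesssim\eta^2+\delta^2Y^2\lesssim t^2+\delta^2Y^2$. Since $\Gamma<2<b_0\lambda$, this proves (4.4).

Now let $m\ge1$, and put
$$K^\circ:=(1+a\nabla_-)^{U-1}(1+b\nabla_+)^{V-1},\qquad\nu_1:=\nabla_-(1+b\nabla_+)K^\circ,\qquad\nu_2:=\Delta K^\circ .$$
The density of $\nabla_-(1+a\nabla_-)^{U-1}$ with respect to the law of $-D$ is $(D-Ua)/(Ua(1-a))$. Its $L^4$ norm is $O(m^{-1/2})$, and the analogous statement holds for $B$. Since $\Delta=-\nabla_-\nabla_+$, (4.1) gives
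$$\|\nu_1\|_K^2\lesssim1/m,\qquad\|\nu_2\|_K^2\lesssim1/m^2,\tag{4.6}$$
and the density of $\nu_2$ is bounded in $L^4(K)$.

Multiplying out, we find
$$K_1=-\delta Y\nu_1-\delta V(1-a-b)\nu_2,\qquad K-K^\circ=u\nu_1+b(1-b)\nu_2,$$
and $hK^\circ=(g-g_0q)\nu_2=(g'-th-g_0q)\nu_2$. Substituting these into $f'-f=g'(K_1+K_2)+thK$ gives the identity
$$\begin{aligned}
f'-f={}&g'K_2-\delta Yg'\nu_1-\delta(1-a-b)(V-\bar x)g'\nu_2\\
&+th\big(u\nu_1+b(1-b)\nu_2\big)-t^2h\nu_2-tg_0q\nu_2 .
\end{aligned}\tag{4.7}$$
The densities of $g'$, $h$ and $q$ with respect to $g$ are bounded. Moreover $tu\le\mu\delta$ and $t^2s^2+t^4\le2t^2s$. By (4.1), (4.5) and (4.6), the squared $\|\cdot\|_f$ norm of each term of (4.7) but the last is bounded as in (4.4). The same is true of the last term if $\Gamma<b_0\lambda$.

If $\Gamma\ge b_0\lambda$, then $V-1\ge v:=\lfloor b_0\lambda/(2s)\rfloor$, and Lemma 4.2 gives
$$|q\nu_2|_1\le4\,|q(1+b\nabla_+)^v|_1\lesssim\exp(-b_1\lambda^{1/3}).$$
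The density of $q\nu_2$ is bounded in $L^4(f)$. By Hölder's inequality and (4.3),
$$\|q\nu_2\|_f^2\lesssim|q\nu_2|_1^{2/3}\lesssim1/N.$$
This completes the proof of (4.4).

*Step 3: summation.* Let $\Lambda_k:=1+s\tau_k=1+\min\{sk,\lambda/\mu\}$. Then
$$\sum_{k\le n}\Lambda_k^{-2}\lesssim\frac1s+\frac n{\lambda^2},\qquad\sum_{k\le n}\mathrm e^{-uk}\Lambda_k^{-2}\lesssim\frac1s+\frac1{u\lambda^2}\lesssim\frac1s .\tag{4.8}$$
Lemma 3.2 gives $\|\Gamma_k^{-1}\|_4\lesssim\Lambda_k^{-1}$. Hence, by Lemma 3.1 and the Cauchy–Schwarz inequality,
$$\mathrm Ey_k^2\lesssim\eta^4\lambda^2,\qquad \mathrm E\frac{Y_k^2}{\Gamma_k}\lesssim\frac{\tau_k}{\Lambda_k}\le\frac1s,\qquad \mathrm E\frac{\delta^2(V_k-\bar x)^2+t^2s}{\Gamma_k^2}\lesssim\frac{t^2(s+\mathrm e^{-uk})}{\Lambda_k^2}.$$

For $k\ge1/u+2$ we have $\Lambda_k/\Gamma_k=\max\{I_{k-1},I_{k-2}\}$, and this exceeds $C_0$ if $\Gamma_k<b_0\lambda$. So for these $k$, Lemma 3.2 gives
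$$\mathrm E\big(\Gamma_k^{-2}\mathbf 1_{\{\Gamma_k<b_0\lambda\}}\big)\lesssim s/\lambda^2.$$
The sum of $\mathrm E\Gamma_k^{-2}$ over the remaining $k$ is $O(1/s)$. Combining these bounds with (4.4) and (4.8), we obtain
$$\sum_{k\le n}\mathrm EH_k^2\lesssim n\eta^4\lambda^2+\frac{n\delta^2}s+t^2\Big(\frac1s+\frac{N}{\lambda^2}\Big)\lesssim(\eta^2N)\frac{\eta^2\lambda^2}s+\eta^2N+\frac{\eta^2\lambda^2}s\lesssim c_*^2 .$$
For small $c_*$, Lemma 4.1 completes the proof. □

**Proof of the lower bound in Theorem 1.2.** Take any $g=g'\in\mathcal G_0$, and let $\theta=(s,s/2)$ and $\theta'=(s-\delta,s/2-\delta)$, where $\delta:=c_*s/\sqrt n$. By (4.1) and (4.5), $H_k^2\le2y_k\lesssim\delta^2W_k/s$. Since $\mathrm EW_k\lesssim1/s$, we get $\sum_k\mathrm EH_k^2\lesssim c_*^2$, and Lemma 4.1 applies. □

## 5 Proofs for the upper bounds

Throughout this section $1/n\le s=s_n\to0$, and $(\theta,g)\in\Theta(s)\times\mathcal G_0$ is an arbitrary sequence of true parameters. In proving $O_{\mathrm P}$ bounds we may pass to subsequences. We now put
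$$N:=ns,\qquad x:=\tau_n\ge1/s,\qquad\lambda:=sx\in[1,N].$$
By Lemma 3.1, for $k\le n$,
$$\|W_k\|_4\lesssim x,\qquad\|Y_k\|_4\lesssim\sqrt x,\qquad\|M_k\|_4\lesssim\sqrt{1+ax}\lesssim\sqrt\lambda .\tag{5.1}$$
By (3.2), $\langle W\rangle$ has mean of order $x$ and standard deviation $o(x)$. Likewise $[W]$ has mean at most a constant times $\kappa/s$, and standard deviation $o(1/s)$. We can therefore fix $\kappa=\kappa(\mu,L)$ so that, with probability tending to one,
$$\langle W\rangle\asymp x,\qquad\hat\lambda\asymp\lambda,\qquad[W]\le\langle W\rangle/2,\qquad s[W]\le1/8 .\tag{5.2}$$
The sum of the $Y_k$ telescopes, so $\langle Y\rangle=O_{\mathrm P}(x/n)$.

The following lemma controls the last term of the contrast.

**5.1 Lemma.** *Suppose that $x=O(\sqrt n)$. Then $S^2\gtrsim ax^2$ with probability tending to one, and*
$$\operatorname{sl}(R)=O_{\mathrm P}(\sqrt{a/n}),\qquad\operatorname{sl}(MY)=o_{\mathrm P}(1).$$

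**Proof.** For large $n$ we have $x=1/u$, so $ax\ge1$ and $1/a=O(\sqrt n)$. By (3.4), $\|X_k-\bar x\|_4=O(x\sqrt a)$ uniformly in $k\ge n/2-2$.

The variables $T_k:=(X_k-\bar x)+r_2(X_{k-1}-\bar x)$ satisfy $T_k=r_1T_{k-1}+M_k$. Hence
$$M_k^2=(1-r_1^2)T_{k-1}^2+(T_k^2-T_{k-1}^2)-2r_1T_{k-1}M_k .$$
Average this over the late block. The second term telescopes and contributes $O_{\mathrm P}(ax^2/n)$. The third is a martingale difference and contributes $O_{\mathrm P}(ax\sqrt{x/n})$. Both contributions are $o_{\mathrm P}(ax)$. On the other hand, by (2.2) and (5.2),
$$\langle M^2\rangle\ge a(1-a)\langle U\rangle-O_{\mathrm P}(ax/\sqrt n)\gtrsim ax$$
with probability tending to one. As $1-r_1^2\le2/x$, the late average of $T_{k-1}^2$ is at least a constant times $ax^2$.

Now $T_{k-1}=(1+r_2)(W_k-\bar x)\pm(1-r_2)Y_k/2$. By (3.3), the last term has second moment $O(ax)=o(ax^2)$. Thus $\langle(W-\bar x)^2\rangle\gtrsim ax^2$ with probability tending to one.

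By (2.1), $u(W_k-\bar x)=M_k-Z_k-(a+b)Y_k/2$. The sums of $Z_k$ and of $Y_k$ telescope, so
$$\langle W\rangle-\bar x=x\,O_{\mathrm P}\big(\sqrt{ax/n}+x\sqrt a/n\big)=o_{\mathrm P}(x\sqrt a).$$
This proves the bound on $S^2$.

For any sequence $A$ we have
$$S^2\operatorname{sl}(A)=\langle(W-\bar x)A\rangle-(\langle W\rangle-\bar x)\langle A\rangle .$$
For $A=R-\sigma_g^2$, both terms are $O_{\mathrm P}(x\sqrt a\cdot ax/\sqrt n)$, by (2.2) and orthogonality. This gives the bound on $\operatorname{sl}(R)$.

For $A=MY$, the second term is $o_{\mathrm P}(ax^2)$ by (5.1). The first is an average of martingale differences with $L^{4/3}$ norms $O(ax^2)$. By Burkholder's inequality it is $O_{\mathrm P}(n^{-1/4}ax^2)$. □

**Proof of Proposition 2.1.** We may assume that either $x=O(\sqrt n)$ or $x/\sqrt n\to\infty$. At the true parameter, the first five terms of (2.3) are $O_{\mathrm P}(1)$, by orthogonality of martingale differences, (2.2), Lemma 3.1 and (5.2). The sixth is $O_{\mathrm P}(1)$ by Lemma 5.1 in the first case, and vanishes with probability tending to one in the second. Denoting the chosen near-minimizer by $(\theta',g')$, we thus have
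$$\mathcal C(\theta,g)+\mathcal C(\theta',g')=O_{\mathrm P}(1).\tag{5.3}$$

*Step 1: a preliminary rate.* Define $\gamma$ and $\delta$ by $a'-a=\delta+\gamma/2$ and $b'-b=\delta-\gamma/2$. Then $|\gamma|,|\delta|\le s$, and
$$e_k:=M_k(\theta')-M_k=\gamma W_k+\delta Y_k .$$
The first term of the contrast gives $\langle e\rangle=O_{\mathrm P}(\sqrt{\lambda/n})$. Since $\delta\langle Y\rangle=O_{\mathrm P}(\lambda/n)$ and $1\le\lambda\le n$, we obtain
$$\gamma x=O_{\mathrm P}(\sqrt{\lambda/n}),\qquad\text{and so}\qquad\gamma=O_{\mathrm P}(s/\sqrt n).\tag{5.4}$$
By (2.1),
$$R_k(\theta')-R_k=-\zeta W_k+\Psi_k,\qquad\Psi_k:=2M_ke_k+e_k^2-\tilde\zeta Y_k,\tag{5.5}$$
where $\zeta=2\delta+O(s|\delta|+|\gamma|)$ and $\tilde\zeta=O(s|\delta|+|\gamma|)$ do not depend on $k$. From (5.1), (5.4) and $\sqrt{\lambda x}=x\sqrt s$,
$$\begin{aligned}
[|\Psi|]+\langle|\Psi|\rangle&=O_{\mathrm P}\big(|\gamma|x\sqrt\lambda+|\delta|\sqrt{\lambda x}+\gamma^2x^2+\delta^2x+|\tilde\zeta|\sqrt x\big)\\
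&=O_{\mathrm P}(\lambda/\sqrt n)+o_{\mathrm P}(|\delta|x).
\end{aligned}$$
The second and third terms of the contrast now give
$$\begin{aligned}
\zeta\langle W\rangle+\sigma_{g'}^2-\sigma_g^2&=O_{\mathrm P}(\lambda/\sqrt n)+o_{\mathrm P}(|\delta|x),\\
\zeta[W]+\sigma_{g'}^2-\sigma_g^2&=O_{\mathrm P}(\sqrt s+\lambda/\sqrt n)+o_{\mathrm P}(|\delta|x).
\end{aligned}$$
If the variances coincide, the first line yields $\delta=O_{\mathrm P}(s/\sqrt n)$. With (5.4), this proves the second assertion of the proposition.

In general, we subtract the two lines and use (5.2) to get
$$|\theta'-\theta|=O_{\mathrm P}\Big(\frac{\sqrt s}x+\frac s{\sqrt n}\Big).\tag{5.6}$$
Here $s/\sqrt n=s^{3/2}/\sqrt N\lesssim\rho_n(s)$, so only the first term needs to be improved.

*Step 2: the rate $\sqrt{s/n}$.* This rate follows from (5.6) if $x/\sqrt n\to\infty$. By (5.2), it also follows on the event $\{\langle W\rangle>\sqrt n\}$. So let $x=O(\sqrt n)$, and work on the event $\{\langle W\rangle\le\sqrt n\}$. By (5.3) and (5.5),
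$$\zeta=\operatorname{sl}(\Psi)+O_{\mathrm P}(\sqrt{s/n}).$$
In this case $1/x\le a$ and $n^{-1/2}=O(a)$, so $\delta=O_{\mathrm P}(a\sqrt s)$ by (5.6). Using $|\operatorname{sl}(A)|\le\langle A^2\rangle^{1/2}/S$, Lemma 5.1, (5.1) and (5.4), we find
$$\begin{aligned}
\operatorname{sl}(\gamma MW)&=O_{\mathrm P}(|\gamma|\sqrt x)=O_{\mathrm P}(\sqrt{s/n}),\\
\operatorname{sl}(e^2)&=O_{\mathrm P}\Big(\frac s{n\sqrt a}+\frac{\delta^2}{\sqrt a}\Big)=O_{\mathrm P}(\sqrt{s/n})+o_{\mathrm P}(|\delta|),\\
\operatorname{sl}(\tilde\zeta Y)&=O_{\mathrm P}(|\tilde\zeta|)=O_{\mathrm P}(\sqrt{s/n})+o_{\mathrm P}(|\delta|).
\end{aligned}$$
Lemma 5.1 also gives $\operatorname{sl}(\delta MY)=o_{\mathrm P}(|\delta|)$. Hence $2\delta=O_{\mathrm P}(\sqrt{s/n})+o_{\mathrm P}(|\delta|)$, and so $|\theta'-\theta|=O_{\mathrm P}(\sqrt{s/n})$.

*Step 3: the rate $s^{3/2}/\log^3(\mathrm eN)$.* We need this rate only when it is the smaller of the two, that is, when $s\sqrt n\le\log^3(\mathrm eN)$. Then $sN\le\log^6(\mathrm eN)$, so $s\lesssim N^{-1/2}$.

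Since $\sqrt s/x=s^{3/2}/\lambda$, (5.6) suffices if $N$ is bounded or if $\lambda\ge\log^3(\mathrm eN)$. So assume that $N\to\infty$ and $\lambda<\log^3(\mathrm eN)$. For large $n$ we have $x=n\lambda/N<n$, and hence $x=1/u$, $\bar x=\mu x$ and $un=N/\lambda$. By (3.4) and (5.6),
$$\big\langle|U-\bar x|+|V-\bar x|\big\rangle=O_{\mathrm P}(xN^{-1/4}),\qquad x|\theta'-\theta|=O_{\mathrm P}(\sqrt s).\tag{5.7}$$
Put $t_1:=(a'-a)\bar x$, $t_2:=(b'-b)\bar x$, and
$$F(z):=z\,g'(z)\,(1+t_1\nabla_-+t_2\nabla_+)-z\,g(z).$$
Both innovation laws live on $\mathbb Z_+$. Therefore $F$ is analytic in the unit disc and continuous on its closure, and
$$F(0)=t_1g_0'.\tag{5.8}$$
We will bound $F$ on the whole circle using the early block, and on a short arc using the late block.

On the circle, $1+a\nabla_-$ and $1+b\nabla_+$ have modulus at most one. By (5.2) and (5.7),
$$|[\varphi]-1|\le4s[W]\le\tfrac12,\qquad|[\varphi(\theta')]-[\varphi]|\le4|\theta'-\theta|\,[W]=O_{\mathrm P}(\sqrt s).$$
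The fifth term of the contrast gives $\|g'[\varphi(\theta')]-g[\varphi]\|_{\mathbb T}=O_{\mathrm P}(\sqrt s)$. Hence $\|g'-g\|_{\mathbb T}=O_{\mathrm P}(\sqrt s)$, and
$$\|F\|_{\mathbb T}=O_{\mathrm P}(\sqrt s).\tag{5.9}$$

Uniformly on the circle,
$$\partial_a\varphi_k=U_k\nabla_-\varphi_k+O(sU_k),\qquad\partial_b\varphi_k=V_k\nabla_+\varphi_k+O(sV_k),$$
and the second derivatives in $\theta$ are $O(W_k^2)$. Taylor's formula, (5.7) and $\sqrt s\lesssim N^{-1/4}$ give
$$\langle\varphi(\theta')\rangle=\langle\varphi\rangle(1+t_1\nabla_-+t_2\nabla_+)+O_{\mathrm P}(\sqrt s\,N^{-1/4}).$$
By the fourth term of the contrast, $\|g'\langle\varphi(\theta')\rangle-g\langle\varphi\rangle\|_{\mathbb T}=O_{\mathrm P}(\sqrt s\,N^{-1/2})$. Consequently
$$\|F\langle\varphi\rangle\|_{\mathbb T}=O_{\mathrm P}(\sqrt s\,N^{-1/4}).\tag{5.10}$$

Let $\varphi_*$ be obtained from $\varphi_k$ by replacing both $U_k$ and $V_k$ by $\lfloor\bar x\rfloor$. Then $|\varphi_k-\varphi_*|\le2s(|U_k-\bar x|+|V_k-\bar x|+2)$. So, uniformly on the circle,
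$$\langle\varphi\rangle-\varphi_*=O_{\mathrm P}(\lambda N^{-1/4})=o_{\mathrm P}(N^{-1/8}).$$
For small $s$ and $z=\mathrm e^{\mathrm i\omega}$, $|\omega|\le\pi$, each factor of $\varphi_*$ has modulus at least $\mathrm e^{-s\omega^2}$. Hence $|\varphi_*|\ge\exp(-2\mu\lambda\omega^2)$. This is at least $N^{-1/8}$ on the arc
$$J:=\{|\omega|\le\pi p\},\qquad p:=\min\Big\{\frac12,\Big(\frac{\log N}{16\pi^2\mu\lambda}\Big)^{1/2}\Big\},$$
which has measure $p$. By (5.10),
$$\|F\mathbf 1_J\|_{\mathbb T}=O_{\mathrm P}(\sqrt s\,N^{-1/8}).\tag{5.11}$$

By subharmonicity, $\log|F(0)|$ is at most the mean of $\log|F|$ over the circle. Applying concavity of the logarithm on $J$ and on its complement, we get
$$|F(0)|\le\Big(\frac{\|F\mathbf 1_J\|_{\mathbb T}}{\sqrt p}\Big)^{p}\Big(\frac{\|F\|_{\mathbb T}}{\sqrt{1-p}}\Big)^{1-p}\le\sqrt2\,\|F\mathbf 1_J\|_{\mathbb T}^{\,p}\,\|F\|_{\mathbb T}^{1-p}.$$
Since $g_0'\ge1/L$, (5.8), (5.9) and (5.11) yield $t_1=O_{\mathrm P}(\sqrt s\,N^{-p/8})$. As $\lambda\ge1$, we have, for some $c=c(\mu)>0$,
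$$N^{-p/8}=\max\Big\{N^{-1/16},\ \exp\Big(-c\sqrt{\frac{\log^3N}\lambda}\Big)\Big\}\lesssim\frac\lambda{\log^3N}.$$
Dividing by $\bar x=\mu\lambda/s$ gives $a'-a=O_{\mathrm P}(s^{3/2}/\log^3N)$. By (5.4), the same bound holds for $b'-b$. □

**Proof of the upper bounds in Theorems 1.1 and 1.2.** For $s_n\ge1/n$ both bounds are contained in Proposition 2.1. For $n^{-3/2}\le s_n<1/n$ use $\hat\theta_{n,1/n}$, and for $s_n<n^{-3/2}$ use the constant estimator $(0,0)$.

It remains to remove the dependence on $s_n$ in Theorem 1.1. Consider true parameters with $a\to0$, and put
$$s^\circ:=\max\{a,1/n\}\asymp(1+ax)/x.$$
By (2.1) and (5.1), $\|Z_k\|_4^2\lesssim1+ax$. Moreover
$$\mathrm E(Z_k^2\mid\mathcal F_{k-1})\ge\sigma_g^2+a(1-a)U_k,\qquad\sigma_g^2\ge g_0\mu^2\ge\mu^2/L .$$
The late average of $Z_k^2-\mathrm E(Z_k^2\mid\mathcal F_{k-1})$ is $O_{\mathrm P}((1+ax)/\sqrt n)$. By (5.2), the statistic $\hat s:=\langle Z^2\rangle/\langle W\rangle$ therefore satisfies $\hat s=O_{\mathrm P}(s^\circ)$. It also satisfies $C_2\hat s\ge s^\circ$ with probability tending to one, for a constant $C_2=C_2(\mu,L)$.

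Let $\tilde s$ be the smallest point of the grid $\{2^j/n:j\ge0\}$ which is at least $C_2\hat s$. Use the estimator $\hat\theta_{n,\tilde s}$, or $(0,0)$ if this is undefined. For a large fixed $j_0$, with limiting probability arbitrarily close to one, $\tilde s$ is among the first $j_0$ grid points not smaller than $s^\circ$. Proposition 2.1 applies to each of these $j_0$ deterministic sequences, so the error is $O_{\mathrm P}(\rho_n(s^\circ))$.

Finally, $\rho_n$ is nondecreasing up to an absolute constant, and it is constant on $[n^{-3/2},n^{-1}]$. Hence $\rho_n(s^\circ)\lesssim\rho_n(s_n)$ whenever $a\le s_n$ and $s_n\ge n^{-3/2}$. □

## References

[1] M. A. Al-Osh and A. A. Alzaid (1987). First-order integer-valued autoregressive (INAR(1)) process. *J. Time Ser. Anal.* 8, 261–275.

[2] G. Anne, Y. Lu, X. Yu and X. Zhou (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

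[3] M. Barczy, M. Ispány and G. Pap (2010). Asymptotic behavior of CLS estimator of autoregressive parameter for nonprimitive unstable INAR(2) models. arXiv:1006.4641.

[4] M. Barczy, M. Ispány and G. Pap (2014). Asymptotic behavior of conditional least squares estimators for unstable integer-valued autoregressive models of order 2. *Scand. J. Stat.* 41, 866–892.

[5] P. Borwein and T. Erdélyi (1997). Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* 46, 1323–1346.

[6] C. Butucea and C. Matias (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11, 309–340.

[7] A. De, R. O'Donnell and R. A. Servedio (2017). Optimal mean-based algorithms for trace reconstruction. *Proc. 49th ACM Symposium on Theory of Computing*.

[8] F. C. Drost, R. van den Akker and B. J. M. Werker (2009). Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR(p) models. *J. R. Stat. Soc. Ser. B* 71, 467–485.

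[9] F. C. Drost, R. van den Akker and B. J. M. Werker (2009). The asymptotic structure of nearly unstable non-negative integer-valued AR(1) models. *Bernoulli* 15, 297–324.

[10] J.-G. Du and Y. Li (1991). The integer-valued autoregressive (INAR(p)) model. *J. Time Ser. Anal.* 12, 129–142.

[11] M. Ispány, G. Pap and M. C. A. van Zuijlen (2003). Asymptotic inference for nearly unstable INAR(1) models. *J. Appl. Probab.* 40, 750–765.

[12] J. Jacod and A. N. Shiryaev (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

[13] Y. Lu and M. Ispány (2026). Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339.

[14] E. McKenzie (1985). Some simple models for discrete variate time series. *Water Resources Bulletin* 21, 645–650.

[15] F. Nazarov and Y. Peres (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *Proc. 49th ACM Symposium on Theory of Computing*.

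[16] Y. Polyanskiy, A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. arXiv:1702.05574.

[17] J. Winnicki (1991). Estimation of the variances in the branching process with immigration. *Probab. Theory Related Fields* 88, 77–106.
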